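\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\HS}{\mathrm{HS}}

\title{Unknown Clocks in Functional Covariance Estimation:\\
Three Visits Attain the Minimax Rate of the Whole Curve}
\author{Claude}
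\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covariance estimation when every subject runs on its own unknown
clock. The latent process is Gaussian, of arbitrary rank, and is composed with
an independent random time change whose law is unspecified. Suppose that the
covariance with the baseline value is strictly monotone in time. Then three
noisy visits per subject identify the latent mean and covariance, and two
visits do not. For \(\beta\)-H\"older covariances, \(\beta>1\), with a
nondegenerate baseline slope and clocks of bounded curvature, the minimax
integrated squared error from \(n\) subjects is of exact order
\[
(\log n)^{-2\beta}
\]
for every number of visits \(N\ge3\). It has the same order when the curves are
observed completely and without noise. The usual transition from sparse to
dense sampling is therefore absent. The upper bound uses the baseline reading
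as an instrument and registers no curve. The lower bound rests on a smooth
Gaussian process whose law is quasi-invariant under a flow of time changes.
For analytic means and covariances, three visits give a polynomial rate.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Children reach puberty at different ages, and a disease progresses at different
speeds in different patients. The covariance of scientific interest is then the
covariance in biological time, while the data are indexed by calendar time. The
standard description of this situation is
\begin{equation}
\label{eq:model}
Y_{ij}=X_i\bigl(\gamma_i(T_{ij})\bigr)+\varepsilon_{ij},
\qquad i=1,\dots,n,\quad j=1,\dots,N,
\end{equation}
where \(X_i\) is the latent curve, or \emph{amplitude}, and \(\gamma_i\) is an
unobserved increasing map, the \emph{clock} of subject \(i\).

Nemb\'e \cite{Nembe} determined how a sparse covariance smoother reacts to one
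known change of time, and showed that the effect is controlled by the curvature
\(\kappa_\gamma=\|\gamma''/\gamma'\|_\infty\). The first question left open
there concerns time changes that must be learned from the data, as in
registration. This is a different problem, because a few noisy readings cannot
determine the clock of a subject. It is not even clear that the covariance of
\(X\) is determined by the law of the data. We ask:

\begin{quote}
\emph{How many visits per subject are needed to recover the covariance when
all the clocks are unknown, and how accurately can it be recovered?}
\end{quote}

Some restriction on the law of \(X\) is unavoidable, since otherwise
\(X\circ\gamma\) could itself be declared the amplitude. We take \(X\) Gaussian
and independent of \(\gamma\). We place no bound on its rank and no parametric
model on the clocks.

\subsection*{Main result: the three-visit principle}

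Write \(\mm\) and \(C\) for the mean and covariance of \(X\), and fix the latent
time scale by the usual normalization \(\EE\gamma^{-1}=\mathrm{id}\). The class
\(\Theta(\beta,L)\), defined in Assumption~\ref{ass:main}, consists of models
with \(\beta\)-H\"older mean and covariance, a slope of \(C(0,\cdot)\) bounded
away from zero, and clocks of bounded speed and curvature. Let \(\cR_{n,N}\) be
the minimax value of \(\EE\|\hat C-C\|_2^2\) over this class. The case
\(N=\infty\) means that the curves \(X_i\circ\gamma_i\) are observed everywhere
and without noise.

\begin{theorem}[Three-visit principle]
\label{thm:main}
Let \(\beta>1\), and let \(L\) exceed a constant \(L_0(\beta)\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \emph{Three visits identify the amplitude.}
If \(C(0,\cdot)\) is strictly monotone, the law of the data with \(N=3\)
determines \(\mm\), \(C\) and the noise variance. No regularity beyond
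continuity is required of the amplitude or the clocks.

\item \emph{Two visits do not.}
There are two models in \(\Theta(\beta,L)\), with different covariances, whose
data have the same law when \(N\le2\). Hence
\[
\boxed{\ \cR_{n,N}\asymp1\qquad(N\le2).\ }
\]

\item \emph{Further visits do not improve the rate.}
For all \(n\ge2\), with constants depending only on \(\beta\) and \(L\),
\[
\boxed{\ \cR_{n,N}\asymp(\log n)^{-2\beta}\qquad(3\le N\le\infty).\ }
\]
The lower bound remains valid if the statistician is told the mean, the noise
variance, the function \(C(0,\cdot)\) and the law of the clocks.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorems~\ref{thm:three} and~\ref{thm:two}. The
two bounds in (iii) are Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

The positive statements come from the fact that all clocks agree at time zero.
The baseline reading is independent of the clock, and the regression
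coefficient of a later reading on it is a function of the latent time of that
visit. Hermite moments recover the distribution of these coefficients across
subjects, together with the conditional moments of the readings given the
coefficients. One visit supplies the baseline and two more supply the arguments
of \(C\).

The lower bound comes from an approximate symmetry. We construct a smooth
Gaussian process whose law is changed only to an equivalent law by a flow of
time changes. Even a complete curve then leaves its clock uncertain, and this
uncertainty hides oscillations of the covariance at frequency of order
\(\log n\).

\paragraph{Consequences.}
No method that first registers the curves and then estimates their covariance
has a polynomial rate over \(\Theta(\beta,L)\), however dense the sampling.
Yet eigenvalues and eigenfunctions of the amplitude are consistently estimable
from three visits. If the mean and covariance are analytic, three visits give a
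polynomial rate.

\paragraph{Relation to sparse FDA and registration.}
With a common clock, two visits suffice for covariance estimation. The rates
are polynomial and become parametric once \(N\) is large enough, for instance
\(N\gtrsim n^{1/4}\) for twice differentiable surfaces
\cite{YMW,ZhangWang,YanYao}. All three of these features change under
\eqref{eq:model}. For individual clocks, the closest work is that of
Chakraborty and Panaretos \cite{CP}. They prove nonparametric identifiability
from complete curves when the amplitude has rank one, and derive rates under
complete or dense observation. They also give counterexamples, with
non-Gaussian amplitudes, from rank two onwards. We know of no earlier result on
the necessary number of visits, or on the minimax rate, for Gaussian amplitudes
of unrestricted rank.

\paragraph{Organization.}
Section~\ref{sec:framework} defines the model. Section~\ref{sec:ident} treats
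identification. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and
lower bounds. Section~\ref{sec:cons} gives the spectral consequences and two
extensions.

\paragraph{Scope.}
Gaussianity, independence of amplitude and clock, and a monotone baseline
covariance are hypotheses of the positive results. Smooth stationary kernels
with decreasing correlation satisfy (i), but have zero slope at the origin.
Their rate is covered, with four visits, by Corollary~\ref{cor:twosided}. The
estimator is of minimum-distance type, and we make no claim about its
computational cost.

\section{Functional data with individual clocks}
\label{sec:framework}

A \emph{model} \(\theta\) consists of a Gaussian process \(X\) on \([0,1]\) with
continuous paths, mean \(\mm\) and covariance \(C\), a random increasing
homeomorphism \(\gamma\) of \([0,1]\), and a noise level \(\sigma\ge0\). In
\eqref{eq:model}, the \(X_i\) are copies of \(X\), the \(\gamma_i\) are copies of
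\(\gamma\), the errors are \(N(0,\sigma^2)\), and the times have a density
\(f_T\ge1/L\). All these objects are independent. Our estimator does not use
\(f_T\), and our bounds are uniform in it.

For a fixed increasing homeomorphism \(\psi\), the pairs \((X,\gamma)\) and
\((X\circ\psi^{-1},\psi\circ\gamma)\) produce the same data. A model is
\emph{normalized} if
\begin{equation}
\label{eq:norm}
\EE\,\gamma^{-1}(u)=u\qquad(0\le u\le1).
\end{equation}
Equivalently, \(\gamma(S)\) is uniform when \(S\) is uniform and independent of
\(\gamma\). The choice \(\psi=\EE\gamma^{-1}\) normalizes any model, so
\eqref{eq:norm} is only a convention. It is the one used in \cite{CP}.

The norm \(\|\cdot\|_{C^\beta}\) controls the derivatives of order at most
\(\lceil\beta\rceil-1\), and the H\"older constants, with exponent
\(\beta-\lceil\beta\rceil+1\), of those of the highest order.

\begin{assumption}
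\label{ass:main}
The class \(\Theta(\beta,L)\), \(\beta>1\), consists of the normalized models
such that:
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=*]
\item \(\|\mm\|_{C^\beta}\le L\), \(\|C\|_{C^\beta}\le L\) and \(\sigma\le L\).
\item \(\partial_uC(0,u)\le-1/L\) for all \(u\in[0,1]\).
\item Almost surely \(\gamma\in C^{1,1}\), \(1/L\le\gamma'\le L\) and
\(\kappa_\gamma\le L\).
\end{enumerate}
\end{assumption}

The minimax risk is
\[
\cR_{n,N}=\inf_{\hat C}\ \sup_{\theta\in\Theta(\beta,L)}
\EE_\theta\|\hat C-C\|_{L^2([0,1]^2)}^2 .
\]
Randomized estimators are allowed. By convexity of the loss, this does not
change the value. Throughout, \(A\) denotes a large constant that depends only
on \(\beta\) and \(L\) and may change between occurrences.

\section{Identification and the three-visit boundary}
\label{sec:ident}

\subsection{The baseline reading as an instrument}

Since \(\gamma(0)=0\), a reading at time zero is \(Y_0=X(0)+\varepsilon_0\).
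Suppose that its variance \(\tau^2=C(0,0)+\sigma^2\) is positive, and put
\[
Z=\frac{\mm(0)-Y_0}{\tau},\qquad
b(u)=\operatorname{Cov}\bigl(Z,X(u)\bigr)=-\frac{C(0,u)}{\tau}.
\]
For further times \(t_1,\dots,t_k\), let \(Y,U\in\RR^k\) have coordinates
\(Y_j=X(\gamma(t_j))+\varepsilon_j\) and \(U_j=b(\gamma(t_j))\). Let \(H_r\) be
the monic Hermite polynomials of the standard normal law.

\begin{lemma}[Hermite identity]
\label{lem:hermite}
If \(F\) is a homogeneous polynomial of degree \(d\) on \(\RR^k\) and
\(0\le\ell\le d\), then
\begin{equation}
\label{eq:hermite}
\frac{\ell!}{(d-\ell)!}\,\EE\bigl[H_{d-\ell}(Z)F(Y)\bigr]
=\EE\bigl[D^\ell F(U)[Y,\dots,Y]\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The process \(X-Zb\) is jointly Gaussian with \(Z\) and uncorrelated with it.
Hence \(Z\) is independent of \((X-Zb,\gamma,\varepsilon_1,\dots,\varepsilon_k)\),
and \(Y=ZU+W\) with \(Z\) independent of \((U,W)\). Put \(r=d-\ell\). Gaussian
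integration by parts in \(Z\) gives
\[
\EE[H_r(Z)F(Y)]=\EE\bigl[D^rF(Y)[U,\dots,U]\bigr].
\]
Finally \(D^rF(y)[u,\dots,u]/r!=D^\ell F(u)[y,\dots,y]/\ell!\), because each side
is the part of \(F(u+y)\) of degree \(r\) in \(u\) and degree \(\ell\) in \(y\).
\end{proof}

The left side of \eqref{eq:hermite} involves only readings. The right side
involves the latent times, measured on the scale \(b\).

\begin{definition}[Baseline coordinate and moment functionals]
\label{def:L}
Suppose that \(b\) is strictly monotone, with range \(I\). Define \(\mu\) and
\(q\) on \(I\), and \(Q\) on \(I^2\), by
\[
\mu(b(u))=\mm(u),\qquad Q(b(u),b(v))=C(u,v)+\mm(u)\mm(v),\qquad
q(x)=Q(x,x)+\sigma^2 .
\]
Take \(k=2\) and \((t_1,t_2)=(S,T)\), independent and uniform. Let \(\nu\) be the
law of \(U\) and \(\nu_1\) the law of \(U_1\). For polynomials \(F\) on \(\RR^2\),
set
\begin{align*}
\cL_0(F)&=\EE F(U),\\
\cL_1(F)&=\EE\bigl[\partial_1F(U)\mu(U_1)+\partial_2F(U)\mu(U_2)\bigr],\\
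\cL_2(F)&=\EE\bigl[\partial_1^2F(U)q(U_1)+2\,\partial_1\partial_2F(U)Q(U)
+\partial_2^2F(U)q(U_2)\bigr].
\end{align*}
\end{definition}

Conditioning the right side of \eqref{eq:hermite} on \((\gamma,S,T)\) shows that,
for a monomial \(F\) of degree \(d\ge\ell\),
\begin{equation}
\label{eq:observable}
\cL_\ell(F)=\frac{\ell!}{(d-\ell)!}\,\EE\bigl[H_{d-\ell}(Z)F(Y_1,Y_2)\bigr],
\qquad \ell=0,1,2 .
\end{equation}
If \(d<\ell\), then \(\cL_\ell(F)=0\).

\subsection{Three visits suffice}

Objects attached to a second model \(\tilde\theta\) carry a tilde.

\begin{theorem}[Identification]
\label{thm:three}
Let \(3\le N<\infty\), and let \(\theta\) be a model with \(C(0,\cdot)\) strictly
monotone. Let \(\tilde\theta\) be any model whose data have the same law. Then
there is an increasing homeomorphism \(\psi\) of \([0,1]\) such that
\[
\tilde\mm=\mm\circ\psi,\qquad \tilde C(u,v)=C(\psi(u),\psi(v)),\qquad
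\tilde\sigma=\sigma,
\]
and \(\psi\circ\tilde\gamma\) has the same \((N-1)\)-dimensional marginals as
\(\gamma\). If both models are normalized, then \(\psi=\mathrm{id}\).
\end{theorem}

\begin{proof}
The conditional laws of the readings given the times agree for almost all
times. They are weakly continuous in the times, so they agree for all times.
In particular the two models share \(\mm(0)\) and \(\tau\). We have \(\tau>0\)
because \(C(0,\cdot)\) is not identically zero. Thus \(Z\) is the same function
of the baseline reading in both models.

Apply Lemma~\ref{lem:hermite} with \(\ell=0\) and \(k=N-1\). Bounded vectors are
determined in law by their moments, so \(b\circ\gamma\) and
\(\tilde b\circ\tilde\gamma\) have the same \((N-1)\)-dimensional marginals.
Considering pairs of rational times, we find that \(\tilde b\circ\tilde\gamma\)
is almost surely strictly monotone in the same direction as \(b\). Hence so is
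\(\tilde b\). The times \(0\) and \(1\) show that \(\tilde b\) has range \(I\).
Put \(\psi=b^{-1}\circ\tilde b\). The assertion about the clocks follows, and
\(\tilde\nu=\nu\).

Given \(\gamma\), the pair \((\gamma(S),\gamma(T))\) has full support in
\([0,1]^2\). So \(\nu\) has full support in \(I^2\), and a continuous function
that is orthogonal to all polynomials in \(L^2(\nu)\), or in \(L^2(\nu_1)\), is
zero. By \eqref{eq:observable}, \(\cL_\ell=\tilde\cL_\ell\). For \(F\) depending
only on the first variable, this says
\[
\int F'\,(\mu-\tilde\mu)\,d\nu_1=0,\qquad \int F''\,(q-\tilde q)\,d\nu_1=0 .
\]
Hence \(\mu=\tilde\mu\) and \(q=\tilde q\). For general \(F\), the equality
\(\cL_2=\tilde\cL_2\) now reduces to
\(\int\partial_1\partial_2F\,(Q-\tilde Q)\,d\nu=0\), so \(Q=\tilde Q\). This
proves the three displayed identities. If both models are normalized, then
\(\tilde\gamma(S)\) and \(\psi(\tilde\gamma(S))\) are both uniform, which forces
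\(\psi=\mathrm{id}\).
\end{proof}

\begin{remark}[Examples]
The theorem applies, with any continuous mean, to every stationary covariance
with strictly decreasing correlation. This includes the Ornstein--Uhlenbeck,
Mat\'ern and squared exponential kernels. After reversing time it applies
whenever \(C(1,\cdot)\) is strictly monotone, as it is for Brownian motion.
\end{remark}

\subsection{Two visits do not suffice}

With two visits, dependence between distant parts of the clock can be exchanged
for dependence between distant parts of the amplitude.

\begin{theorem}[Failure at two visits]
\label{thm:two}
For \(L\ge L_0(\beta)\), there are two models in \(\Theta(\beta,L)\) with
different \(C^\infty\) covariances of finite rank such that the processes
\(X\circ\gamma\) have the same two-dimensional marginals.
\end{theorem}

\begin{proof}
Let \(J=[1/8,3/8]\) and \(\bar J=J+1/2\). Choose nonzero smooth bumps
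\(g_1,g_2,g_3\) with disjoint supports in the interior of \(J\), such that
\(g_{i+1}=g_i(\cdot-d)\) for some \(d>0\). Choose a smooth increasing
diffeomorphism \(\chi\) that is the identity outside \(J\) and equals \(t-d\) on
the supports of \(g_2\) and \(g_3\). Then \(g_i\circ\chi=g_{i+1}\) for \(i=1,2\).
Let \(\bar g_i\) and \(\bar\chi\) be the corresponding objects on \(\bar J\).

Put \(c(u)=2-u\). For a large constant \(V\), choose smooth functions
\(a,k,\bar k\), all vanishing at \(0\), with
\begin{align*}
a&=1,&k^2&=V-2c^2-g_1^2-g_2^2,&\bar k&=0&&\text{on }J,\\
a&=-1,&\bar k^2&=V-2c^2-\bar g_1^2-\bar g_2^2,&k&=0&&\text{on }\bar J.
\end{align*}
With independent standard normal \(\xi_1,\dots,\xi_6\), let
\(X_0=\xi_1c+\xi_2ac+\xi_3k+\xi_4\bar k\) and
\[
X_+=X_0+\xi_5(g_1+\bar g_1)+\xi_6(g_2+\bar g_2),\qquad
X_-=X_0+\xi_5(g_1+\bar g_2)+\xi_6(g_2+\bar g_1).
\]
Both processes have variance \(V\) on \(J\cup\bar J\), and
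\(C_\pm(0,\cdot)=2c\). The covariances differ, but only on \(J\times\bar J\) and
its transpose, where the covariance of \(X_0\) vanishes.

The clock is \(\gamma=\chi^e\circ\bar\chi^{\bar e}\). In model \(+\), the pair
\((e,\bar e)\) is uniform on \(\{(0,1),(1,0)\}\). In model \(-\), it is uniform on
\(\{(0,0),(1,1)\}\).

Fix times \(s\le t\). If \((s,t)\notin J\times\bar J\), then
\((\gamma(s),\gamma(t))\) depends on at most one of \(e,\bar e\). It has the
same law in both models, and \(C_+=C_-\) at all the arguments involved. If
\((s,t)\in J\times\bar J\), both conditional variances are \(V\). Writing
\([ij]=g_i(s)\bar g_j(t)\), the two equally likely values of the conditional
covariance are
\[
[12]+[23],\quad[21]+[32]\quad\text{in model }+,\qquad
[12]+[21],\quad[23]+[32]\quad\text{in model }-.
\]
At most one of the four brackets is nonzero, so the two lists agree up to
order. The two-dimensional marginals are therefore equal.

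Finally, \(\psi=\EE\gamma^{-1}\) is the same smooth diffeomorphism in both
models. Normalizing by \(\psi\) and taking a common \(\sigma\le L\) gives two
elements of \(\Theta(\beta,L)\) when \(L\) is large.
\end{proof}

\section{Curvature, stability and the upper bound}
\label{sec:upper}

We now make Theorem~\ref{thm:three} quantitative. Moments of degree up to a
small multiple of \(\log n\) can be estimated with polynomial accuracy. The main
task is to show that moments of degree \(O(K)\) determine \(C\) to within
\(K^{-\beta}\).

\subsection{Polynomial approximation}

We use three classical facts \cite{Timan,DL,HST,Stein}. Intervals and squares
have side lengths between \(1/A\) and \(A\). For \(I=[x_0,x_1]\) and \(K\ge1\),
let \(d_K(x)=K^{-1}\sqrt{(x-x_0)(x_1-x)}+K^{-2}\).

\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item \emph{Extension and Jackson's theorem.} Fix \(\alpha>0\). A function of
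bounded \(C^\alpha\) norm on an interval or square extends to any larger one
with bounded norm. It is uniformly within \(O(K^{-\alpha})\) of a polynomial of
total degree at most \(K\).
\item \emph{Timan's theorem.} If \(\rho\) is \(1\)-Lipschitz on \(I\), some
polynomial \(\rho_K\) of degree at most \(K\) satisfies
\(|\rho-\rho_K|\le Ad_K\) on \(I\).
\item \emph{Bernstein--Markov inequality.} Every polynomial \(g\) of degree at
most \(K\) satisfies \(\|d_Kg'\|_{L^2(I)}\le A\|g\|_{L^2(I)}\).
\end{enumerate}

Let \(\theta\in\Theta(\beta,L)\). By (F2) and Cauchy--Schwarz,
\(1/L\le C(0,0)-C(0,1)\le2\sqrt{L\,C(0,0)}\). Hence \(\tau\) and \(b'\) lie in
\([1/A,A]\). The range \(I\) of \(b\) has length at least \(1/A\) and lies in a
fixed interval \(I_*=[-A,A]\). The functions \(b^{-1},\mu,q,Q\) have
\(C^\beta\) norms at most \(A\). We extend \(\mu,q\) to \(I_*\) and \(Q\) to
\(I_*^2\) by (P1).

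By \eqref{eq:norm}, \(\nu_1\) is the image of Lebesgue measure under \(b\), so
its density on \(I\) lies in \([1/A,A]\). Moreover
\(d\nu=\rho\,d(\nu_1\otimes\nu_1)\), where
\begin{equation}
\label{eq:rho}
\rho(b(u),b(v))=\EE\bigl[(\gamma^{-1})'(u)\,(\gamma^{-1})'(v)\bigr].
\end{equation}
By (F3), \(\rho\) takes values in \([1/A,A]\) and is \(A\)-Lipschitz on \(I^2\).

\subsection{The stability inequality}

For two models, let \(\Delta_K(\theta,\tilde\theta)\) be the maximum of
\(|\cL_\ell(F)-\tilde\cL_\ell(F)|\) over \(\ell\le2\) and all monomials \(F\) of
degree at most \(4K\).

\begin{proposition}[Stability]
\label{prop:stability}
For \(\theta,\tilde\theta\in\Theta(\beta,L)\) and \(K\ge1\),
\[
\|b-\tilde b\|_2+\|\mm-\tilde\mm\|_2+\|C-\tilde C\|_2
\le AK^{-\beta}+e^{AK}\Delta_K(\theta,\tilde\theta)^{1/2}.
\]
\end{proposition}

\begin{proof}
Write \(\Delta=\Delta_K(\theta,\tilde\theta)\). Let \(\omega\) denote any quantity
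of the form \(AK^{-\beta}+e^{AK}\Delta^{1/2}\), and write \(x\approx y\) when
\(|x-y|\le e^{AK}\Delta\).

Call a polynomial \emph{tame} if its degree is at most \(4K\) and its
coefficients are bounded by \(e^{AK}\). For tame \(F\), we have
\(\cL_\ell(F)\approx\tilde\cL_\ell(F)\). Expansion in Legendre polynomials shows
that a polynomial of degree at most \(4K\) is tame if its \(L^2\) norm is at
most \(A\) on one of \(I\), \(\tilde I\), \(I_*\) or their squares. Products,
derivatives and antiderivatives based in \(I_*\) preserve tameness, provided the
degree stays at most \(4K\). All polynomials used below are tame for these
reasons.

The left side of the inequality is bounded, so we may assume
\(\Delta\le1/A\). In each model the mean of \(U_1\) is at distance at least
\(1/A\) from the ends of its range, and the two means differ by at most
\(\Delta\). We may therefore fix a point \(x_*\in I\cap\tilde I\).

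\paragraph{Step 1: functions of one variable.}
Let \(f\) be \(\mu\) or \(q\). Applying \(\cL_1\) to an antiderivative of \(p\), or
\(\cL_2\) to a second antiderivative, gives
\(\int pf\,d\nu_1\approx\int p\tilde f\,d\tilde\nu_1\) for tame \(p\) of degree at
most \(2K\). Let \(\pi\) be the projection of \(f\) in \(L^2(\nu_1)\) onto the
polynomials of degree at most \(2K\). Using \(\cL_0(p\pi)\), we obtain, for the
same \(p\),
\begin{equation}
\label{eq:orth}
\int p\,(\tilde f-\pi)\,d\tilde\nu_1\approx\int p\,(f-\pi)\,d\nu_1=0 .
\end{equation}
Let \(\tilde\pi\) be a Jackson polynomial of degree at most \(2K\) for
\(\tilde f\) on \(I_*\). With \(p=\tilde\pi-\pi\), relation \eqref{eq:orth} gives
\[
\|\tilde f-\pi\|_{\tilde\nu_1}^2
\approx\int(\tilde f-\pi)(\tilde f-\tilde\pi)\,d\tilde\nu_1
\le AK^{-\beta}\|\tilde f-\pi\|_{\tilde\nu_1}.
\]
Together with (P1) for \(f\), this yields
\begin{equation}
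\label{eq:resid}
\|f-\pi\|_{\nu_1}+\|\tilde f-\pi\|_{\tilde\nu_1}\le\omega .
\end{equation}
Also \(\|\pi-\tilde\pi\|_{\nu_1}^2\approx\|\pi-\tilde\pi\|_{\tilde\nu_1}^2
\le\omega^2\). Hence \(\|f-\tilde f\|_{\nu_1}\le\omega\).

\paragraph{Step 2: the variance terms in \(\cL_2\).}
Let \(P,\tilde P\) be Jackson polynomials of degree at most \(K\) for
\(Q,\tilde Q\) on \(I_*^2\). Put
\[
p=P-\tilde P,\qquad R(x,y)=\int_{x_*}^yp(x,y')\,dy',\qquad
F(x,y)=\int_{x_*}^xR(x',y)\,dx' .
\]
Then \(\partial_1\partial_2F=p\) and \(\partial_1^2F=\partial_1R\). Since
\(x_*\in I\), Cauchy--Schwarz gives \(\|R(\cdot,y)\|_{L^2(I)}\le A\|p\|_\nu\) for
every \(y\in I\).

Let \(\pi\) be the polynomial of Step~1 for \(f=q\). Fix \(y\in I\), and let
\(\rho_y\) be the polynomial given by (P2) for \(\rho(\cdot,y)\). The product
\(\partial_1R(\cdot,y)\rho_y\) has degree at most \(2K\), so it is orthogonal to
\(q-\pi\). By (P2), (P3) and \eqref{eq:resid},
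\begin{align*}
\left|\int\partial_1R(\cdot,y)\,(q-\pi)\,\rho(\cdot,y)\,d\nu_1\right|
&=\left|\int\partial_1R(\cdot,y)\,(q-\pi)\,\{\rho(\cdot,y)-\rho_y\}\,d\nu_1\right|\\
&\le A\|d_K\,\partial_1R(\cdot,y)\|_{L^2(I)}\,\|q-\pi\|_{\nu_1}
\le\omega\|p\|_\nu .
\end{align*}
Integration in \(y\) gives
\(\bigl|\int\partial_1^2F\,(q-\pi)(x)\,d\nu\bigr|\le\omega\|p\|_\nu\).

The same argument applies to the second model, on \(\tilde I\) and with the same
\(\pi\). There \eqref{eq:orth} replaces exact orthogonality, and we get
\[
\left|\int\partial_1^2F\,(\tilde q-\pi)(x)\,d\tilde\nu\right|
\le\omega\|p\|_{\tilde\nu}+\omega^2 .
\]
From \(\cL_0\) we have
\(\int\partial_1^2F\,\pi(x)\,d\nu\approx\int\partial_1^2F\,\pi(x)\,d\tilde\nu\)
and \(\|p\|_\nu^2\approx\|p\|_{\tilde\nu}^2\). Therefore
\begin{equation}
\label{eq:variance}
\left|\int\partial_1^2F\,q(x)\,d\nu-\int\partial_1^2F\,\tilde q(x)\,d\tilde\nu\right|
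\le\omega\|p\|_\nu+\omega^2 .
\end{equation}
Exchanging the two variables gives the same bound for the terms containing
\(\partial_2^2F\).

\paragraph{Step 3: the surface \(Q\).}
Subtracting these terms from \(\cL_2(F)\approx\tilde\cL_2(F)\), we find
\[
\left|\int pQ\,d\nu-\int p\tilde Q\,d\tilde\nu\right|\le\omega\|p\|_\nu+\omega^2 .
\]
Replacing \(Q,\tilde Q\) by \(P,\tilde P\) preserves the form of this bound. On
the other hand,
\[
\|p\|_\nu^2=\int pP\,d\nu-\int p\tilde P\,d\nu
\approx\int pP\,d\nu-\int p\tilde P\,d\tilde\nu .
\]
Hence \(\|p\|_\nu\le\omega\), and so
\(\|Q-\tilde Q\|_{\nu_1\otimes\nu_1}\le\omega\).

\paragraph{Step 4: return to latent time.}
Extend \(b^{-1}\) to a function \(G\) on \(I_*\) with \(\|G\|_{C^\beta}\le A\) and
\(G'\ge1/A\). To do so, extend \(\log(b^{-1})'\) by (P1), exponentiate and
integrate. Define \(\tilde G\) in the same way. If
\(b(u)\le x\le\tilde b(u)\), then
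\[
G(x)-\tilde G(x)=\{G(x)-u\}+\{u-\tilde G(x)\}\ge\{\tilde b(u)-b(u)\}/A .
\]
The reverse inequality holds if \(\tilde b(u)\le x\le b(u)\). With oriented
inner integrals, it follows that
\[
\|b-\tilde b\|_2^2\le A\int_0^1\int_{b(u)}^{\tilde b(u)}(G-\tilde G)(x)\,dx\,du .
\]
Replace \(G-\tilde G\) by a Jackson polynomial of degree at most \(K\). The cost
is at most \(AK^{-\beta}\|b-\tilde b\|_2\). If \(F_1\) is an antiderivative of
that polynomial, the remaining double integral is
\(\tilde\cL_0(F_1)-\cL_0(F_1)\approx0\). Thus \(\|b-\tilde b\|_2\le\omega\).

Since \(\tilde Q\) is Lipschitz on \(I_*^2\),
\[
\|Q(b,b)-\tilde Q(\tilde b,\tilde b)\|_2
\le\|Q-\tilde Q\|_{\nu_1\otimes\nu_1}+A\|b-\tilde b\|_2\le\omega .
\]
In the same way, Step~1 gives \(\|\mm-\tilde\mm\|_2\le\omega\). The identity
\(C=Q(b,b)-\mm\otimes\mm\) completes the proof.
\end{proof}

\begin{remark}[The role of curvature]
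The variance terms in \(\cL_2\) carry one more derivative of the test polynomial
than the covariance term does. A direct bound would lose at least a factor
\(K\). Bounded curvature makes the density \eqref{eq:rho} Lipschitz, and Step~2
uses this to recover the lost derivative. Curvature enters the upper bound
nowhere else.
\end{remark}

\subsection{The estimator}

Under a random design no visit falls exactly at time zero. We select subjects
whose first visit is close to it.

\begin{lemma}[Estimation of the moments]
\label{lem:moments}
For \(3\le N\le\infty\) and \(K\ge1\), there are estimators \(\hat\cL_\ell(F)\)
such that, uniformly over \(\Theta(\beta,L)\),
\[
\EE\max_{\ell,F}|\hat\cL_\ell(F)-\cL_\ell(F)|\le e^{AK}n^{-1/12}.
\]
The maximum is over \(\ell\le2\) and monomials of degree at most \(4K\).
\end{lemma}

\begin{proof}
It suffices to treat \(N=3\). Further visits can be discarded, and a complete
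curve can be sampled at three random times.

Form \(J=\lfloor\sqrt n\rfloor\) disjoint groups of \(J\) subjects. For each group
draw independent uniform variables \(S,T\), and select the subject whose triple
of times is closest to \((0,S,T)\) in the maximum norm. The distance \(D\)
satisfies \(\PP(D>x)\le\{1-(x/L)^3\}^J\) for \(x\le1\). Thus
\(\EE D\le An^{-1/6}\).

Let \(y\in\RR^3\) be the readings of a selected subject. Let \(y^\circ\) be the
readings that the same amplitude, clock and errors would give at \((0,S,T)\).
Selection depends only on the times, so the \(J\) vectors \(y^\circ\) are
independent copies of the vector \((Y_0,Y_1,Y_2)\) in \eqref{eq:observable}.
Since \(\mm\), \(C\) and \(\gamma\) are Lipschitz,
\[
\EE|y-y^\circ|^2\le A\,\EE D\le An^{-1/6}.
\]
Both vectors are conditionally Gaussian with bounded means and variances.
Their \(L^s\) norms are therefore at most \(A\sqrt s\) for every \(s\ge1\).

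Estimate \(\mm(0)\) and \(\tau^2\) from the first two sample moments of the
selected baseline readings, truncating each estimate to its known range. The
resulting \(\hat m_0\) and \(\hat\tau\) have \(L^2\) errors at most
\(An^{-1/12}\). For a monomial \(F\) of degree \(d\), put \(r=d-\ell\). If
\(r<0\), take \(\hat\cL_\ell(F)=0\). Otherwise let \(\hat\cL_\ell(F)\) be the
average of \(\Psi(y,\hat m_0,\hat\tau)\) over the selected subjects, where
\[
\Psi(y,m_0,\tau)=\frac{\ell!}{r!}\,H_r\Bigl(\frac{m_0-y_0}{\tau}\Bigr)F(y_1,y_2).
\]
The formula \(H_r(x)=\EE(x+\mathrm i\xi)^r\), with \(\xi\) standard normal, gives
\(|H_r(x)|\le(|x|+\sqrt r)^r\). Also \(H_r'=rH_{r-1}\). On the allowed range of
\((m_0,\tau)\), it follows that
\[
|\Psi|+|\nabla\Psi|\le A^{r+1}\bigl(|y|+\sqrt{r+1}\bigr)^{2r+2}/r! .
\]
With \(|y|+|y^\circ|\) in place of \(|y|\), the right side has \(L^2\) norm at
most \(A^{r+1}(r+1)^{r+1}/r!\le e^{AK}\).

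By the mean value theorem and Cauchy--Schwarz, replacing
\((y,\hat m_0,\hat\tau)\) by \((y^\circ,\mm(0),\tau)\) changes the average by at
most \(e^{AK}n^{-1/12}\) in \(L^1\). After this replacement the average has mean
\(\cL_\ell(F)\) and standard deviation at most \(e^{AK}J^{-1/2}\). It remains to
sum over the \(O(K^2)\) pairs \((\ell,F)\).
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
For \(3\le N\le\infty\) and \(n\ge2\), there are estimators with
\[
\sup_{\Theta(\beta,L)}\EE\bigl[\|\hat\mm-\mm\|_2^2+\|\hat C-C\|_2^2\bigr]
\le A(\log n)^{-2\beta}.
\]
\end{theorem}

\begin{proof}
Choose a countable subset of \(\Theta(\beta,L)\) whose moment vectors
\((\cL_\ell(F))_{\ell,F}\) are dense among those of the whole class. Let
\(\hat\theta\) be its first element whose maximum distance from
\((\hat\cL_\ell(F))_{\ell,F}\) is within \(1/n\) of the infimum. Let
\(\hat\mm,\hat C\) be the mean and covariance of \(\hat\theta\). Then
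\[
\Delta_K(\hat\theta,\theta)\le2\max_{\ell,F}|\hat\cL_\ell(F)-\cL_\ell(F)|+1/n .
\]
By Proposition~\ref{prop:stability} and Lemma~\ref{lem:moments}, the risk is at
most \(AK^{-2\beta}+e^{AK}n^{-1/12}\). Take \(K=\lceil a\log n\rceil\) with
\(a>0\) small.
\end{proof}

\section{Approximate symmetry and the lower bound}
\label{sec:lower}

A covariance with \(C(0,\cdot)\) strictly monotone is invariant under no
increasing time change other than the identity. It can nevertheless be
invariant up to a Hilbert--Schmidt perturbation of its Cameron--Martin inner
product. We construct such a covariance and use it to hide the clock.

\subsection{A flow and an almost invariant Hilbert space}

Identify \(u\in(0,1)\) with \(z\in\RR\) through
\[
z=-\cot(\pi u),\qquad u(z)=\frac12+\frac{\arctan z}{\pi},\qquad
\frac{d}{du}=\pi(1+z^2)\frac d{dz}.
\]
A Schwartz function of \(z\) is a \(C^\infty\) function of \(u\in[0,1]\) that
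vanishes at both ends. Let \(\gamma_a\) be the map \(z\mapsto z+a\), written in
the coordinate \(u\). It is the flow of the vector field
\(\pi^{-1}\sin^2(\pi u)\,\partial_u\), so it is jointly smooth in
\((a,u)\in\RR\times[0,1]\). In this section primes denote derivatives in \(z\).

\begin{lemma}[A band-limited monotone function]
\label{lem:f0}
There are \(\Omega>0\) and a real function \(f_0\) such that \(f_0-(2-u)\) is a
Schwartz function of \(z\), \(df_0/du\le-1/2\), and the Fourier transform of
\(f_0'\) is supported in \([-\Omega,\Omega]\).
\end{lemma}

\begin{proof}
Let \(\eta\) be a real even Schwartz function whose Fourier transform is
supported in \([-1,1]\) and equals \(1\) near \(0\). Put
\(\eta_\Omega=\Omega\,\eta(\Omega\,\cdot)\) and \(f_0=2-u*\eta_\Omega\). The
support condition is clear. The function \(u'\) is the Cauchy density, so
\((u*\eta_\Omega-u)'\) has Fourier transform
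\(e^{-|x|}\{\hat\eta(x/\Omega)-1\}\). This is a Schwartz function vanishing near
\(0\). Since \(u*\eta_\Omega-u\) tends to zero at \(-\infty\), it is Schwartz too.
Finally \(|u'(z-y)/u'(z)-1|\le|y|+y^2\), whence
\[
|df_0/du+1|\le\int(|y|+y^2)\,|\eta_\Omega(y)|\,dy\le1/2
\]
for large \(\Omega\).
\end{proof}

Put \(p=2\lceil\beta\rceil+2\) and \(w(z)=(1+z^2)^p\). Let \(\cH\) be the closed
subspace of real functions in \(L^2(\RR,w\,dz)\) whose Fourier transforms are
supported in \([-\Omega,\Omega]\).

\begin{lemma}[Translation is almost an isometry]
\label{lem:H}
The space \(\cH\) has reproducing elements \(k_z\), with
\(w(z)\|k_z\|^2\le A\). The operator \(\mathsf Df=f'\) is bounded on \(\cH\), and
\(k_{z+a}=e^{a\mathsf D^*}k_z\). The operator \(\mathsf D+\mathsf D^*\) is
Hilbert--Schmidt.
\end{lemma}

\begin{proof}
Let \(\vartheta\) be a Schwartz function whose Fourier transform is \(1\) on
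\([-\Omega,\Omega]\). For \(f\in\cH\) we have \(f=f*\vartheta\) and
\(f'=f*\vartheta'\). Also \(w(z)\le2^pw(y)w(z-y)\). The Cauchy--Schwarz and Young
inequalities therefore give \(w(z)f(z)^2\le A\|f\|^2\) and \(\|f'\|\le A\|f\|\).
Since \(f\) is entire, \(f(z+a)=(e^{a\mathsf D}f)(z)\). This proves the formula
for \(k_{z+a}\).

For \(f,g\in\cH\), the function \(fgw\) and its derivative are integrable.
Integration by parts gives
\(\langle(\mathsf D+\mathsf D^*)f,g\rangle=-\int fgw'\). Thus
\((\mathsf D+\mathsf D^*)f\) is the orthogonal projection of \(-fw'/w\) onto
\(\cH\). Summing over an orthonormal basis \((e_i)\), and using
\(\sum_ie_i(z)^2=\|k_z\|^2\), we obtain
\[
\|\mathsf D+\mathsf D^*\|_\HS^2
\le\int\|k_z\|^2\,w\,\Bigl(\frac{w'}{w}\Bigr)^2dz
\le A\int\frac{dz}{1+z^2}<\infty .\qedhere
\]
\end{proof}

Let \(f_l\) be the \(l\)-th derivative of \(f_0\) in \(z\). Each \(f_l\) is smooth
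in \(u\in[0,1]\), and it vanishes at both ends when \(l\ge1\). Since
\(f_p(z)=O(|z|^{-p-1})\), we have \(f_p\in\cH\). On
\(\cH_*=\RR^p\oplus\cH\oplus\cH\), define
\begin{align*}
\Phi(z)&=\bigl(f_0(z),\dots,f_{p-1}(z);\ k_z;\ k_z\bigr),\\
M(x_0,\dots,x_{p-1};\,g;\,\bar g)
&=\bigl(x_1,\dots,x_{p-1},\langle f_p,g\rangle;\ \mathsf D^*g;\ \mathsf D^*\bar g\bigr).
\end{align*}
Then \(\Phi'=M\Phi\), so
\begin{equation}
\label{eq:flow}
\Phi(z+a)=e^{aM}\Phi(z).
\end{equation}
The operator \(M\) differs from \(0\oplus\mathsf D^*\oplus\mathsf D^*\) by an
operator of finite rank. Hence \(M\) is bounded and \(M+M^*\) is
Hilbert--Schmidt. It commutes with multiplication of the last component by a
scalar.

\subsection{A dimension-free cancellation}

Put \(\Gamma_a=e^{aM^*}e^{aM}\). For a finite-dimensional subspace
\(E\subset\cH_*\), let \(\Sigma_a\) be the compression of \(\Gamma_a\) to \(E\).
Let \(g_a\) be the density of \(N(0,\Sigma_a)\) on \(E\).

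\begin{lemma}[High-order differences]
\label{lem:cancel}
There is \(r_0\in(0,1]\), independent of \(E\), such that for \(K\ge1\) and
\(h=r_0/(2K)\),
\[
\Bigl\|2^{-K}\sum_{j=0}^K(-1)^j\binom Kj\,g_{jh}\Bigr\|_{L^1(E)}\le2^{1-K}.
\]
\end{lemma}

\begin{proof}
The formula
\[
\Gamma_a-\mathrm{Id}=\int_0^ae^{xM^*}(M+M^*)e^{xM}\,dx
\]
extends \(\Gamma_a-\mathrm{Id}\) to an entire function of \(a\), with values in
the Hilbert--Schmidt operators on the complexification of \(\cH_*\). Choose
\(r_0\) so that \(\|\Gamma_a-\mathrm{Id}\|_\HS\le1/4\) for complex \(|a|\le r_0\).
In a real orthonormal basis of \(E\), the matrix \(\Sigma_a\) is then complex
symmetric and invertible, with \(\|\Sigma_a^{-1}-\mathrm{Id}\|_\HS\le1/3\).
Consequently
\[
g_a(x)=\det(2\pi\Sigma_a)^{-1/2}\exp\bigl(-\tfrac12x^\top\Sigma_a^{-1}x\bigr)
\]
extends holomorphically to a neighbourhood of this disc.

Write \(\Sigma_a^{-1}=V_1+\mathrm iV_2\), with \(V_1,V_2\) real symmetric. Then
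\(V_1\ge\frac23\mathrm{Id}\) and \(\|V_2\|_\HS\le1/3\). The eigenvalues \(s_i\) of
\(V_1^{-1/2}V_2V_1^{-1/2}\) therefore satisfy \(\sum s_i^2\le1/4\), and
\[
\|g_a\|_{L^1}=\frac{|\det(V_1+\mathrm iV_2)|^{1/2}}{(\det V_1)^{1/2}}
=\prod_i(1+s_i^2)^{1/4}\le2 .
\]
Cauchy's formula gives \(\|\partial_a^Kg_a\|_{L^1}\le2\,K!\,(2/r_0)^K\) for
\(0\le a\le r_0/2\). Up to sign, \(\sum_j(-1)^j\binom Kjg_{jh}\) is the integral
of \((\partial_a^Kg)_{a_1+\dots+a_K}\) over \([0,h]^K\). The norm in the statement
is thus at most \(2\,K!/(2K)^K\le2^{1-K}\).
\end{proof}

\subsection{Two models that complete curves cannot separate}

\begin{theorem}[Lower bound]
\label{thm:lower}
For \(L\ge L_0(\beta)\), \(n\ge2\) and \(1\le N\le\infty\),
\[
\cR_{n,N}\ge A^{-1}(\log n)^{-2\beta}.
\]
The bound holds already for a pair of models with mean zero, the same noise
level, the same function \(C(0,\cdot)\) and the same law of the clock.
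\end{theorem}

\begin{proof}
The risk does not increase with \(n\), so we may take \(n\) large. Put
\[
K=\lceil\log_2(4n)\rceil,\qquad h=\frac{r_0}{2K},\qquad
\lambda=\frac\pi h,\qquad\delta=\lambda^{-\beta}.
\]
For \(s=\pm1\), define
\[
\Phi_s(z)=\bigl(f_0(z),\dots,f_{p-1}(z);\ k_z;\ (1+s\delta\sin\lambda z)\,k_z\bigr).
\]
Let \(X_s\) be the centred Gaussian process with covariance
\(C_s(u,v)=\langle\Phi_s(z(u)),\Phi_s(z(v))\rangle\). In both models the clock is
\(\gamma_{Jh}\), where \(J\) is binomial with parameters \(K\) and \(1/2\).

\paragraph{Step 1: membership of the class.}
By Lemma~\ref{lem:H}, each derivative of \(k_z\) in \(z\) has norm
\(O((1+z^2)^{-p/2})\). The operator \((d/du)^l\) is a combination of the
\((d/dz)^i\), \(i\le l\), with polynomial coefficients of degree at most \(2l\).
Hence, for \(l\le\lceil\beta\rceil\),
\[
\Bigl\|\frac{d^l}{du^l}k_z\Bigr\|\le\frac A{1+z^2},\qquad
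\Bigl\|\frac{d^l}{du^l}\{\sin(\lambda z)k_z\}\Bigr\|\le\frac{A\lambda^l}{1+z^2}.
\]
These derivatives extend continuously by zero to \(u=0,1\). Interpolation
between the two highest orders shows that \(\sin(\lambda z)k_z\) has \(C^\beta\)
norm at most \(A\lambda^\beta\) as a function of \(u\). So \(\Phi_s\), and hence
\(C_s\), has bounded \(C^\beta\) norm. By Kolmogorov's criterion \(X_s\) has
continuous paths.

At \(u=0\) we have \(\Phi_s=(2,0,\dots,0;0;0)\). Thus \(C_s(0,\cdot)=2f_0\), whose
derivative in \(u\) is at most \(-1\). Since \(0\le Jh\le1/2\), the clocks and the
map \(\psi=\EE\gamma_{Jh}^{-1}\) have first derivatives bounded below, and
derivatives of each order bounded above, uniformly in \(n\). All these bounds
depend only on \(\beta\). After normalization by the common map \(\psi\), both
models lie in \(\Theta(\beta,L)\) for \(L\ge L_0(\beta)\). Normalization leaves
the data unchanged and alters \(L^2\) distances by a bounded factor, so we may
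ignore it below.

\paragraph{Step 2: separation.}
With \(z=z(u)\) and \(y=z(v)\),
\[
C_{+}(u,v)-C_{-}(u,v)=2\delta\,\langle k_z,k_y\rangle\,(\sin\lambda z+\sin\lambda y).
\]
By the Riemann--Lebesgue lemma, as \(\lambda\to\infty\),
\[
\frac{\|C_+-C_-\|_2^2}{4\delta^2}\longrightarrow
\iint\langle k_z,k_y\rangle^2\,du\,dv>0 .
\]
Hence \(\|C_+-C_-\|_2^2\ge A^{-1}(\log n)^{-2\beta}\).

\paragraph{Step 3: total variation.}
We have \(\sin\lambda(z+jh)=(-1)^j\sin\lambda z\). By \eqref{eq:flow} and the
commutation property of \(M\),
\begin{equation}
\label{eq:flip}
\Phi_s(z+jh)=e^{jhM}\,\Phi_{(-1)^js}(z).
\end{equation}
Fix finitely many times in \((0,1)\), with coordinates \(z_1,\dots,z_d\). Let
\(E\) be the span of all the vectors \(\Phi_{\pm}(z_i)\). Given \(J=j\), draw
\(x\in E\) with density \(g_{jh}\), and put \(\epsilon=(-1)^js\). By
\eqref{eq:flip}, the vector
\[
\bigl(\langle x,\Phi_\epsilon(z_i)\rangle\bigr)_{i\le d}
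\]
has the law of the values of \(X_s\circ\gamma_{Jh}\) at the chosen times. It is
the same function of \((x,\epsilon)\) in both models.

The difference between the two laws of \((x,\epsilon)\) is
\[
\Bigl\{2^{-K}\sum_j(-1)^j\binom Kj g_{jh}(x)\,dx\Bigr\}\otimes\varsigma,
\]
where \(\varsigma\) has mass \(1\) at \(+1\) and mass \(-1\) at \(-1\). By
Lemma~\ref{lem:cancel}, their total variation distance is at most \(2^{1-K}\).
This bound does not depend on the chosen times. Cylinder sets form an algebra
that generates the Borel \(\sigma\)-field of \(C[0,1]\), so the bound also holds
for the laws of the complete curves. For \(n\) independent curves the distance
is at most \(n2^{1-K}\le1/2\).

Le Cam's two-point inequality \cite[Chapter~2]{Tsybakov} now bounds the larger
of the two risks below by \(\|C_+-C_-\|_2^2/16\). This proves the theorem for
\(N=\infty\). Data with finite \(N\) are obtained from the complete curves by
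the same random mechanism in both models, so the bound holds for them too.
\end{proof}

\begin{remark}[Why registration fails here]
Since \(\Gamma_a-\mathrm{Id}\) is Hilbert--Schmidt, the Feldman--H\'ajek theorem
\cite{Bogachev} shows that the process with covariance
\(\langle\Phi,\Phi\rangle\) has equivalent laws under all the time changes
\(\gamma_a\). Even with the amplitude law known, no function of a complete
noiseless curve recovers \(a\) almost surely. Lemma~\ref{lem:cancel} is an
analytic refinement of this equivalence.
\end{remark}

\section{Consequences for FPCA, and two extensions}
\label{sec:cons}

\begin{corollary}[Eigenvalues and eigenfunctions]
Let \((\lambda_j,\phi_j)\) and \((\hat\lambda_j,\hat\phi_j)\) be the ordered
eigenpairs of \(C\) and of the estimator in Theorem~\ref{thm:upper}. Then
\(\EE\sup_j|\hat\lambda_j-\lambda_j|^2\le A(\log n)^{-2\beta}\). If \(\lambda_j\)
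is simple and at distance \(d_j>0\) from the rest of the spectrum, then, with
the appropriate choice of sign,
\[
\EE\|\hat\phi_j-\phi_j\|_2^2\le A\,d_j^{-2}(\log n)^{-2\beta}.
\]
\end{corollary}

\begin{proof}
Use \(|\hat\lambda_j-\lambda_j|\le\|\hat C-C\|_2\) and
\(\|\hat\phi_j-\phi_j\|_2\le2\sqrt2\,\|\hat C-C\|_2/d_j\)
\cite[Lemmas~4.2 and~4.3]{Bosq}.
\end{proof}

A fourth visit lets us use both ends of the interval. Put
\(c(u)=C(1,u)-C(0,u)\). Up to an additive constant,
\[
2c(u)=\operatorname{Var}\{X(u)-X(0)\}-\operatorname{Var}\{X(1)-X(u)\}.
\]
Thus \(c\) is strictly increasing whenever the variance of an increment grows
strictly as its interval is enlarged. For the smooth Mat\'ern kernels and the
squared exponential kernel, \(dc/du\) is bounded away from zero.

\begin{corollary}[Using both endpoints]
\label{cor:twosided}
For \(N\ge4\), Theorem~\ref{thm:three} holds with \(c\) in place of
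\(C(0,\cdot)\). If \textup{(F2)} is replaced by \(dc/du\ge1/L\), with
\(L\ge L_0(\beta)\), the minimax risk is of order \((\log n)^{-2\beta}\) for all
\(4\le N\le\infty\).
\end{corollary}

\begin{proof}
Let \(Z\) be the standardized difference of the readings at times \(1\) and
\(0\). That difference has variance \(\tau^2\ge c(1)-c(0)>0\). The variable \(Z\)
is jointly Gaussian with \(X\), the pair \((Z,X)\) is independent of the clock
and of the other errors, and \(b=c/\tau\). The proofs of
Lemma~\ref{lem:hermite}, Theorem~\ref{thm:three} and
Proposition~\ref{prop:stability} apply, except that the conclusion about the
clock now concerns its \((N-2)\)-dimensional marginals. In
Lemma~\ref{lem:moments}, select subjects near \((0,1,S,T)\). This replaces
\(n^{-1/12}\) by \(n^{-1/16}\) and leaves the final rate unchanged. The models
of Theorem~\ref{thm:lower} have \(c=-f_0\) before normalization, so they belong
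to the new class.
\end{proof}

\begin{corollary}[Analytic amplitudes]
Consider the models in \(\Theta(2,L)\) for which \(\mm\) and \(C\) extend
holomorphically, in each variable, to the complex \(1/L\)-neighbourhood of
\([0,1]\), with modulus at most \(L\). For \(N\ge3\), the minimax risk over this
subclass is at most \(An^{-1/A}\).
\end{corollary}

\begin{proof}
By the inverse function theorem, \(b^{-1},\mu,q,Q\) extend holomorphically and
boundedly to a neighbourhood of \(I\), or of \(I^2\), of radius \(1/A\). We may
take the radius small enough that \((b^{-1})'\ge1/A\) at its real points.

Apply Proposition~\ref{prop:stability} with a large fixed degree \(K_0\). If
\(K\ge K_0\) and \(\Delta_K\) is below a small constant, then
\(\|b-\tilde b\|_2\) is small. So is \(\|b-\tilde b\|_\infty\), because both
functions are Lipschitz. The extensions for both models are then holomorphic
on a fixed neighbourhood of the interval \(I\cup\tilde I\).

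Repeat the proof of the proposition with this interval in place of \(I_*\).
Bernstein's theorem on the approximation of analytic functions \cite{DL}
replaces \(K^{-\beta}\) by \(e^{-K/A}\). Minimum distance over the subclass
therefore has risk at most \(Ae^{-K/A}+e^{AK}n^{-1/12}\). Take \(K\) to be a
small multiple of \(\log n\).
\end{proof}

\section{Discussion}
\label{sec:discussion}

Recovering the amplitude covariance does not require recovering any
individual clock. Three visits suffice for the first task, while a complete
curve may not suffice for the second.

\paragraph{Related literature.}
The separation of amplitude from phase is surveyed in \cite{Marron}.
Identifiability has mainly been approached through low-rank or small amplitude
variation \cite{TangMueller,KneipRamsay,WagnerKneip,CP}. Likelihood and Bayesian
methods fit Gaussian amplitudes with random clocks, also to sparse data
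\cite{GerviniCarter,Matuk}. Theorem~\ref{thm:three} gives conditions under which
the target of such a fit is determined by the data alone. Deformations can be
estimated from a single dense realization when the undeformed field is
isotropic and suitably rough \cite{AnderesStein}. Our class imposes no such
structure.

Several tools have earlier sources. The equation \(Y=ZU+W\) is a random
coefficient regression, and identification of such models by moments goes back
to Beran and Hall \cite{BeranHall}. Bigot and Gadat \cite{BigotGadat} showed that
estimating a randomly shifted template in white noise is a deconvolution
problem. Logarithmic rates are familiar from Gaussian deconvolution
\cite{Fan}. Hermite moment estimates, projection onto feasible moments and
moment-matching lower bounds are standard for Gaussian mixtures
\cite{WuYang}. The steps specific to the present problem are the recovery of
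the surface from the baseline regression, its stability without loss of a
derivative, the two-visit example, and the quasi-invariant process of
Section~\ref{sec:lower}.

\paragraph{What the paper establishes.}
Over \(\Theta(\beta,L)\), the order of the minimax risk is now known for every
number of visits. It is constant for \(N\le2\) and \((\log n)^{-2\beta}\) for
\(3\le N\le\infty\). This limits what can be expected from an extension of the
transport theory of \cite{Nembe} to estimated individual clocks. A polynomial
error bound needs assumptions beyond finite smoothness and bounded curvature,
whatever the sampling density.

\paragraph{Open questions.}
We do not know whether a fixed number of visits identifies every nondegenerate
Gaussian amplitude when the monotonicity conditions are dropped. It would also
be useful to characterize the subclasses on which dense sampling improves the
rate, and to determine the optimal exponent for analytic amplitudes. Finally,
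on the circle no time is fixed by all clocks, and there the baseline instrument
is not directly available.

\end{document}
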